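# BISIMULATION METRICS WITH VANISHING DISCOUNT: WHICH CONTINUOUS MARKOV DECISION PROCESSES HAVE FINITE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed discount factor $c$, every compact continuous Markov decision process (MDP) is close to a finite one in the bisimulation metric of Ferns, Panangaden and Precup. They conjectured that the limit $c\to1$ would give a metric suited to average reward. We show that this limit can fail to exist, even for the belief MDP of a finite partially observable MDP (POMDP). We then determine when a single finite model is accurate for all $c$, for MDPs that have finitely many visible outcomes and can be paused and restarted. For smooth dynamics, this happens exactly when the outcome probabilities take finitely many values and the repetition of any sequence of moves settles at a uniform rate. For finite POMDPs we give a characterization with no smoothness assumption and prove that it is decidable. When it holds, models of size polynomial in the inverse accuracy can be computed. For probabilistic automata, we prove that approximability by deterministic automata, stability under perturbation and leaktightness are the same property, which answers questions going back to Rabin and Paz. The main tool is a factorization forest theorem for compact monoids.

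**Key words.** bisimulation, metrics, average reward, partially observable Markov decision process, probabilistic automata

**AMS subject classifications.** 90C40, 68Q45, 22A15, 93E20

## 1. Introduction.

Planning in a continuous MDP usually begins by replacing it with a finite one. Ferns, Panangaden and Precup [7] justified this step with a bisimulation metric $\rho_c$: on a compact state space, fine aggregations are close to the original in $\rho_c$, and close states have close optimal values. Their approximation bounds deteriorate as the discount factor $c$ approaches one. They conjectured that $\lim_{c\to1}\rho_c$ may be the appropriate metric for average reward, and they proposed the belief MDPs of POMDPs as an application [7, §8.2].

To extend their method to the long run, one needs finite models whose accuracy does not depend on $c$. The known constructions assume that errors are forgotten through mixing or contraction [5, 9, 15], or restrict the transition structure [3]. Some assumption is necessary, because the average reward of a POMDP cannot be approximated by any algorithm [10].

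One obstruction is easy to describe. Take three hidden states and no observations. Action $a$ fixes states 1 and 3 and sends 2 to 1 or 2 with equal probability. Action $b$ sends 1 to 2, and sends 2 and 3 to 3. The sequence $a^nb$ moves a fraction $2^{-n}$ of the mass at 2 to 3. By repeating it, the controller changes the belief at an arbitrarily slow rate, and no fixed finite memory can keep count. We call this a *slow loop*. Our main result is that, for smooth dynamics with finitely many outcome probabilities, slow loops are the only obstruction.

Our contributions are as follows.

(i) We construct a finite POMDP for which $\lim_{c\to1}\rho_c$ does not exist (Theorem 3.1).

(ii) We characterize the smooth MDPs with visible outcomes, pauses and restarts that have finite models uniformly in $c$ (Theorem 5.1).

(iii) We prove that a probabilistic automaton can be approximated by deterministic automata if and only if it is stable, if and only if it is leaktight (Theorem 6.1).

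(iv) We give a decidable characterization for all finite POMDPs with pauses and restarts. Either some accuracy is unattainable by finite models, or every accuracy $\epsilon$ is attained by a computable model of size polynomial in $1/\epsilon$ (Theorem 6.2).

Section 2 fixes notation and states the results we use. Section 3 gives the counterexample and reduces finite approximation to a question about automata. Section 4 proves the factorization theorem. Sections 5 and 6 contain the characterizations, and §7 discusses related work and what remains open.

## 2. Background.

### 2.1. Bisimulation Metrics.

An MDP has a compact metric state space $S$, a finite action set $A$, continuous rewards $r^a_s\in[0,1]$, and transition laws $P^a_s$ that are weakly continuous in $s$. For $c\in(0,1)$, its bisimulation metric is the unique solution of

$$\rho_c(s,t)=\max_{a\in A}\big((1-c)|r^a_s-r^a_t|+c\,T_K(\rho_c)(P^a_s,P^a_t)\big). \tag{2.1}$$

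Here $T_K(\rho)(\mu,\nu)$ is the least integral of $\rho$ over couplings of $\mu$ and $\nu$. By [7, Theorems 3.12, 3.19 and 3.20], $\rho_c$ is a continuous pseudometric bounded by one, it extends consistently to disjoint unions of MDPs, and the optimal $c$-discounted value satisfies $(1-c)|V_c(s)-V_c(t)|\le\rho_c(s,t)$.

**Definition 2.1.** *An $\epsilon$-model of an MDP $M$ is a finite MDP with the same actions such that every state $s$ of $M$ has a model state $t$ with $\sup_c\rho_c(s,t)\le\epsilon$. We call $M$ finitely approximable if it has an $\epsilon$-model for every $\epsilon>0$.*

The model may be stochastic and need not be an aggregation of $M$.

**Proposition 2.2.** *If $M$ is finitely approximable, then $\rho_c$ and $(1-c)V_c$ converge uniformly as $c\to1$. Their limits $\rho_1$ and $G$ satisfy $|G(s)-G(t)|\le\rho_1(s,t)$, and an $\epsilon$-model gives $G$ to within $\epsilon$.*

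*Proof.* In a finite MDP both quantities are bounded semialgebraic functions of $c$, so they converge. In $M$ they are within $2\epsilon$ and $\epsilon$, respectively, of those of an $\epsilon$-model, uniformly in $c$. □

We call $G$ the optimal average reward.

### 2.2. Belief MDPs.

A finite POMDP has hidden states $1,\dots,d$, a stochastic matrix $P_a$ and a reward vector for each action, and an observation $o(j)$ for each state. Random observations are covered by recording the last observation in the state. For $\sigma=(a,o)$ put

$$M_\sigma(k,j)=P_a(k,j)\,\mathbf 1[o(j)=o].$$

For a word $w$ in these letters, let $M_w$ be the product of their matrices and let $\pi(w)=M_w\mathbf 1$.

Beliefs are row vectors. In the belief MDP, action $a$ takes $b$ to $bM_\sigma/(b\pi(\sigma))$ with probability $b\pi(\sigma)$, and rewards are averaged over $b$.

### 2.3. Probabilistic Automata.

A probabilistic automaton is a finite family $(P_a)$ of stochastic matrices. A *leak* is a sequence of words $w_n$ such that:

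- each $P_{w_n}$ has idempotent support, as a Boolean matrix;
- $P_{w_n}$ converges to an idempotent matrix $e$; and
- there are $e$-recurrent states $i,j$ with $e(i,j)=0$ and $P_{w_n}(i,j)>0$ for all $n$.

An automaton without leaks is *leaktight* [8].

*Terms* are formed from letters by concatenation and an operation $\sharp$. Write $\tau^\circ$ for the word obtained by erasing every $\sharp$ in $\tau$, and $\langle\tau\rangle$ for the support of $P_\tau$. The term $\tau^\sharp$ is allowed when $\langle\tau\rangle$ and $\langle\tau^\circ\rangle$ are idempotent, and then $P_{\tau^\sharp}=\lim_nP_\tau^n$. Thus $\langle\tau^\sharp\rangle$ retains the entries of $\langle\tau\rangle$ that end in recurrent states.

**Theorem 2.3** ([8]). *An automaton has a leak if and only if there is a term $\tau$, with $\langle\tau\rangle$ and $\langle\tau^\circ\rangle$ idempotent, and $P_\tau$-recurrent states $i,j$ such that $\langle\tau\rangle(i,j)=0$ and $\langle\tau^\circ\rangle(i,j)=1$. This condition depends only on the supports and is decidable in polynomial space.*

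## 3. The Vanishing-Discount Limit.

### 3.1. Failure of Convergence.

Equation (2.1) describes a game in which one player chooses actions and the other chooses couplings. We use it to imitate a game whose values do not converge.

**Theorem 3.1.** *There are a finite POMDP and two beliefs whose distance $\rho_c$ has no limit as $c\to1$.*

*Proof.* Ziliotto [18] constructed a zero-sum game with finitely many hidden states, a state payoff $\phi\in[0,1]$, public signals and publicly observed actions $i,j\in\{0,1\}$. The players move in turn, and the normalized discounted value $v_c(b_0)$ at the initial belief does not converge. On the beliefs reachable from $b_0$,

$$v_c(b)=\min_j q_c(b,j),\qquad q_c(b,j)=\max_i\big((1-c)\phi(b)+c\,\mathbb E[v_c(b^+)\mid b,i,j]\big),$$

where $b^+$ is the next belief.

Our POMDP has states $(k,\theta,x)$, where $k$ is a state of the game and $\theta,x$ are observed bits. Its actions are triples of bits $(i,\alpha_0,\alpha_1)$. A step replaces $\theta$ by $\theta'=\theta\oplus x\oplus\alpha_\theta$ and pays $\theta'\phi(k)$. It then draws the next game state and signal under $(i,\alpha_0\oplus\alpha_1)$, and redraws $x$ uniformly and independently.

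Consider the beliefs $(b,1,x_1)$ and $(b',0,x_0)$, and put $j=x_0\oplus x_1$. The action $(i,x_0,x_1)$ preserves both values of $\theta$ and gives reward difference $\phi(b)$. Under any coupling, $b$ then evolves according to $(i,j)$. Since $q_c\ge v_c$, equation (2.1) shows that the supremum $D$ of $(q_c(b,j)-\rho_c)^+$ over these pairs satisfies $D\le cD$. Hence $\rho_c\ge q_c(b,j)$.

Now let $b'=b$. If $\alpha_0\oplus\alpha_1\ne j$, the two new values of $\theta$ agree, so the rewards and transition laws coincide. Otherwise they differ, and the reward difference is $\phi(b)$. Couple the signals identically, and couple the new bits so that their sum modulo two minimizes $q_c(b^+,\cdot)$. The same supremum argument gives $\rho_c\le q_c(b,j)$.

Thus $v_c(b_0)$ is the minimum of two bisimulation distances, and they cannot both converge. □

### 3.2. From Finite Models to Finite Filters.

**Definition 3.2.** *An MDP on $S\subset[0,1]^d$ has visible outcomes if $S$ is partitioned into finitely many closed cells $S_o$, and each $P^a_s$ is carried by at most one point in each cell. It is episodic if, in addition:*

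1. *for each coordinate $i$, a pause action leaves $s$ unchanged and pays $s_i$;*
2. *there are finitely many initial states, and for each of them a restart action leads to it from everywhere;*
3. *the states reachable from the initial states are dense.*

Deterministic MDPs have visible outcomes, with a single cell. So do belief MDPs, on beliefs that determine the current observation. Pauses and restarts ask for a model that remains accurate when the controller can stop to inspect the state, or start again. A model remains valid when these actions are deleted.

For $\sigma=(a,o)$, let $p_\sigma(s)=P^a_s(S_o)$, and let $f_\sigma(s)$ be the corresponding successor when $p_\sigma(s)>0$. Both are continuous, by weak continuity of the transitions.

An *$\epsilon$-filter* is a finite deterministic automaton over the letters $\sigma$, with a start state for each initial state. After any history of positive probability, its state must determine the current $s$ to within $\epsilon$ and all the numbers $p_\sigma(s)$ exactly.

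**Lemma 3.3.** *An episodic MDP is finitely approximable if and only if it has an $\epsilon$-filter for every $\epsilon>0$.*

*Proof.* Given a filter, let $\mathcal R$ be the set of pairs $(s,t)$ of an MDP state and a filter state reached by a common history. Make the filter states that occur in $\mathcal R$ into an MDP, using the exact outcome probabilities and the rewards of one related state. Rewards differ on $\mathcal R$ by at most $\omega(2\epsilon)$, where $\omega$ is their modulus of continuity. Matching the outcomes gives couplings carried by $\mathcal R$. Hence

$$\sup_{\mathcal R}\rho_c\le(1-c)\,\omega(2\epsilon)+c\sup_{\mathcal R}\rho_c .$$

So $\rho_c\le\omega(2\epsilon)$ on the closure of $\mathcal R$, which projects onto $S$.

Conversely, take an $\epsilon$-model with transition laws $Q^a_t$, where $2\epsilon$ is less than the distance between any two cells. There are countably many reachable states. Along some sequence $c\to1$, therefore, $\rho_c$ converges to a pseudometric $u$ on the union of the reachable states and the model states. All transitions have finite support, so

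$$u(s,t)\ge T_K(u)(P^a_s,Q^a_t). \tag{3.1}$$

The pause actions give $u(s,s')\ge\|s-s'\|_\infty$.

For an initial state $s_0$, put $\mu=\min_tu(s_0,t)\le\epsilon$. Applying (3.1) to its restart action gives $u(s,t)\ge\mu$ for every reachable $s$ and every model state $t$. In particular, $\mu$ is the same for all initial states. Let $C_t=\{s:u(s,t)=\mu\}$. This set has diameter at most $2\epsilon$, so it lies in one cell.

If $s\in C_t$, then (3.1) and the minimality of $\mu$ force an optimal coupling of $P^a_s$ and $Q^a_t$ to be carried by pairs $(s',t')$ with $s'\in C_{t'}$. Thus $p_{(a,o)}(s)$ is the $Q^a_t$-probability of the states $t'$ with $\emptyset\neq C_{t'}\subset S_o$, which depends only on $t$. Moreover, every such $t'$ of positive probability satisfies $f_{(a,o)}(C_t)\subset C_{t'}$. Choosing one such $t'$ for each $t$ and each possible letter gives a $2\epsilon$-filter. □

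## 4. Factorizations in Compact Monoids.

Let $E$ be a compact metric monoid satisfying

$$d(xy,x'y')\le d(x,x')+d(y,y'), \tag{4.1}$$

and let $w\mapsto[w]$ be a morphism from the words over a finite alphabet $\Sigma$ to $E$. We call $[w]$ the *value* of $w$.

Fix $\delta>0$, and define the *$\delta$-height* of a nonempty word as follows. Letters have height zero. A word has height at most $h+1$ if it has height at most $h$, or is a concatenation of either

- two words of height at most $h$, or
- any number of words of height at most $h$ whose values lie within $\delta$ of a common idempotent.

For finite monoids, the next result is Simon's factorization forest theorem [16]. The last step of the proof adapts the usual colouring argument for that theorem.

**Theorem 4.1.** *For every $\delta>0$, the $\delta$-height is bounded.*

*Proof.* Suppose not. The *depth* of a word is the largest height of its factors. For $V\subset E$, let $W(V,h)$ be the set of words all of whose factors of depth at least $h$ have values in $V$. This set is closed under taking factors.

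Call a closed set $F\subset E$ a *trap* if, for every open $V\supset F$, some $W(V,h)$ has unbounded height. Then $E$ is a trap and the empty set is not. By compactness, the intersection of a chain of traps is a trap. Zorn's lemma gives a minimal trap $F$.

*Step 1: $x\in EyE$ for all $x,y\in F$.* Otherwise, by compactness, $x$ and $y$ have open neighbourhoods with $U_x\cap EU_yE=\emptyset$. By minimality there are open sets $V_x\supset F\setminus U_x$ and $V_y\supset F\setminus U_y$ such that $W(V_x,h)$ and $W(V_y,h)$ have bounded height for every $h$. Put $V=(V_x\cup U_x)\cap(V_y\cup U_y)$, and choose $h$ so that $W(V,h)$ has unbounded height.

A word of $W(V,h)$ with value in $U_x$ has no factor with value in $U_y$. It therefore lies in $W(V_y,h)$, and has depth less than some fixed $h'\ge h$. It follows that $W(V,h)\subset W(V_x,h')$, a contradiction.

*Step 2: for $p,q\in F$, there is at most one $y\in F\cap qE$ with $py=p$, and it is idempotent.* We first note that

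$$z=\alpha z\beta\quad\Longrightarrow\quad z\in E\alpha z\ \text{ and }\ z\in z\beta E. \tag{4.2}$$

Indeed, $z=\alpha^nz\beta^n$ for all $n$. The closure of the positive powers of $\alpha$ is a compact semigroup, so it contains an idempotent $e\in E\alpha$. Passing to a subsequence gives $z=ez\beta'$ for some $\beta'$, whence $z=ez$. The other assertion is symmetric.

Let $y=qz$ be as in the claim. By Step 1, $y=\alpha p\beta=(\alpha p)y\beta$ for some $\alpha,\beta$, so (4.2) gives $y\in Epy=Ep$. Similarly $q\in EqzE$ gives $q\in yE$. If $y'$ is any element with the same properties, then $y\in Ep$ gives $yy'=y$. In particular $y^2=y$. Since $y'\in qE\subset yE$, we also have $yy'=y'$. So $y=y'$.

By compactness, there is $\gamma>0$ with the following property. Suppose that $p,q,y,y'$ are within $\gamma$ of $F$, that $py,py'$ are within $\gamma$ of $p$, and that $y,y'$ are within $\gamma$ of $qE$. Then $y$ is within $\delta/2$ of an idempotent, and $d(y,y')\le\delta/2$.

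*Step 3: the contradiction.* Let $V$ be the open $\gamma$-neighbourhood of $F$, and choose $h\ge1$ so that $W(V,h)$ has unbounded height. Write $w\in W(V,h)$ as $w_1\cdots w_nw'$, where each $w_i$ is the shortest prefix of the remainder with depth at least $h$, and $w'$ is empty or has smaller depth. Each $w_i$ has height at most $h$, and every $w_i\cdots w_j$ has value in $V$.

Partition $E$ into finitely many sets of diameter at most $\gamma/2$. Colour the boundary between $w_i$ and $w_{i+1}$ by the sets containing $[w_1\cdots w_i]$ and $[w_{i+1}]$. For each colour, let $p,q$ be these two values at one boundary of that colour. If $y$ is the value of a segment between two boundaries of that colour, then $d(py,p)\le\gamma$ and $y$ is within $\gamma$ of $qE$. So all such segments have values within $\delta$ of one idempotent.

By induction on $k$, a block of the $w_i$ whose internal boundaries use $k$ colours has height at most $h+3k$. To see this, cut at every boundary of one colour, join the inner segments in one step, and attach the two outer segments in two more steps. Hence $W(V,h)$ has bounded height, a contradiction. □

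## 5. Finite Models for Continuous MDPs.

We consider two conditions on an episodic MDP. The first is:

**(F)** *The functions $p_\sigma$ take finitely many values.*

Under (F), the domain of each $f_\sigma$ is both open and closed. We add an isolated absorbing point to $S$, and let $f_\sigma$ send everything outside its domain to that point. Write $f_w$ for the composition along a word $w$. The second condition excludes slow loops:

**(L)** *For every $\epsilon>0$ there is $m\geq1$ such that $\|f_{w^m}-f_{w^{mj}}\|_\infty\le\epsilon$ for all words $w$ and all $j\ge1$.*

Call a family of maps *smooth* if its compositions $f_w$ form a relatively compact set in the Lipschitz norm $\|f\|_\infty+\operatorname{Lip}(f)$. Affine self-maps of a compact set form a smooth family. By Montel's theorem, so do holomorphic self-maps of a bounded domain, restricted to an invariant compact subset.

**Theorem 5.1.** *A finitely approximable episodic MDP satisfies (F) and (L). Conversely, an episodic MDP that satisfies (F) and (L), and whose maps $f_\sigma$ form a smooth family, is finitely approximable.*

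Thus it suffices to examine periodic behaviour, although the model must be accurate under every policy.

### 5.1. Proof of Theorem 5.1.

We work with any finite smooth family $(f_\sigma)_{\sigma\in\Sigma}$ of self-maps of a compact set $X\subset\mathbb R^d$. Let $E$ be the closure of $\{f_w\}$, and put $[w]=f_w$. We write maps on the right, so $xy$ means $x$ followed by $y$. The metric

$$d(x,y)=\sup_{u,v\in E}\|uxv-uyv\|_\infty$$

is equivalent to the uniform metric and satisfies (4.1).

By the *linear case* we mean that $X$ spans $\mathbb R^d$ and the maps are linear. There we use instead an operator norm in which all elements of $E$ have norm at most one. Such a norm is induced by $|v|'=\sup_{x\in E}|vx|$.

An *$\epsilon$-tracker* for a language $L$ is a finite deterministic automaton with outputs that, on every $w\in L$, outputs $[w]$ to within $\epsilon$. A regular language is *tame* if it has an $\epsilon$-tracker for every $\epsilon$. The monoid $E$ is *rigid* if there is $\eta>0$ such that, for $x,e\in E$,

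$$e^2=e,\quad d(x,e)<\eta\quad\Longrightarrow\quad exe=e .$$

**Theorem 5.2.** *For a smooth family, the following are equivalent:*

*(a) $\Sigma^*$ is tame;*

*(b) condition (L) holds;*

*(c) $E$ is rigid.*

*In the linear case they are also equivalent to:*

*(d) there are $\theta<1$ and $m\geq1$ such that every eigenvalue $\lambda$ of every $[w]$ satisfies $|\lambda|\le\theta$ or $\lambda^m=1$.*

*When they hold in the linear case, there are $\epsilon$-trackers of size polynomial in $1/\epsilon$.*

We first show that a long product near an idempotent is almost determined by its ends.

**Lemma 5.3.** *Let $E$ be rigid with constant $\eta$. There is $\delta\in(0,\eta/16]$ such that, for every idempotent $e$:*

1. *every product of elements within $\delta$ of $e$ is within $\eta/4$ of $e$;*
2. *for every $\epsilon>0$ there is $K$ such that deleting a block from such a product changes it by at most $\epsilon$, provided $K$ factors remain on each side.*

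*Proof.* Suppose that idempotents $e_1,e_2$ and an element $z$ are at distance less than $\eta/3$ from $e$. Rigidity gives $e_2e_1e_2=e_2$ and $e_1(ze_2)e_1=e_1$. Therefore

$$e_1ze_2=e_1ze_2e_1e_2=e_1e_2. \tag{5.1}$$

Next, for each $\epsilon$ there is $K(\epsilon)$ such that any sequence of $K(\epsilon)$ elements of $E$ contains a block whose product is within $\epsilon$ of an idempotent. Indeed, Ramsey's theorem gives adjacent blocks whose products $y,y'$ and $yy'$ lie in the same set of a fine partition of $E$. Then $d(y^2,y)$ is small, and compactness applies.

Let $\epsilon<\eta/12$ and $K=K(\epsilon)$. Consider a product of at least $2K$ factors, all of whose proper blocks are within $\eta/4$ of $e$. Write it as $\alpha y_1zy_2\beta$, where $y_1$ is a block among the first $K$ factors, $y_2$ is a block among the last $K$, and $y_i$ is within $\epsilon$ of an idempotent $e_i$. By (5.1),

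$$d(\alpha y_1zy_2\beta,\ \alpha e_1e_2\beta)\le2\epsilon. \tag{5.2}$$

This also holds if $z$ is empty.

Take $\epsilon=\eta/32$ and $\delta=\eta/(16K)$. Products of at most $2K$ factors, including $\alpha y_1y_2\beta$, are within $\eta/8$ of $e$. By (5.2) the whole product is within $4\epsilon+\eta/8=\eta/4$ of $e$. Induction on the length proves the first assertion.

The second follows from (5.2) with smaller $\epsilon$, since $\alpha e_1e_2\beta$ depends only on the first and last $K(\epsilon)$ factors. □

For matrices the rate is exponential.

**Lemma 5.4.** *Suppose that an idempotent matrix $e$ and a family of matrices all have norm at most one. Suppose also that the family lies within $1/4$ of $e$, and that $eze=e$ for every product $z$ of its members. Then deleting a block with $K\ge1$ factors remaining on each side changes a product by at most $2^{2-K}$.*

*Proof.* For members $x,y$ and products $z,z'$, we have $e(z-z')e=0$. Hence

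$$x(z-z')y=(x-e)(z-z')y+e(z-z')(y-e),$$

which has norm at most $\|z-z'\|/2$. With one factor on each side of the deleted block, the difference is at most 2. Apply the inequality $K-1$ times. □

**Lemma 5.5.** *Let $E$ be rigid, and take $\delta\le1/4$ as in Lemma 5.3. Unions and concatenations of two tame languages of nonempty words are tame. If such a language $L$ has all its values within $\delta$ of an idempotent, then $L^+$ is tame. In the linear case, these operations preserve polynomial tracker size.*

*Proof.* For a union, run both recognizers and both trackers in parallel.

For the other operations, suppose first that the ends of the factors are marked in the input. Track each factor to accuracy $\epsilon'$, and multiply the outputs, rounding after each multiplication to a finite $\epsilon'$-net of $E$. This handles concatenation.

For $L^+$, take $K$ from Lemma 5.3 for accuracy $\epsilon/2$, and group the factors into batches of $K$. Keep a counter and three registers. They hold the first batch, the most recent complete batch after the first, and the current incomplete batch. Each register has error at most $2K\epsilon'$, and the omitted batches contribute at most $\epsilon/2$. So $\epsilon'=\epsilon/(12K)$ suffices.

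To remove the marks, fix a nondeterministic automaton, with $q$ states say, whose accepting runs specify the valid markings. For each of its states, store the state of the marked machine along one run leading there, if there is such a run. A fixed priority rule makes the updates deterministic. Read the output at an accepting state. A marked machine with $n$ states yields a tracker with at most $(n+1)^q$ states, and $q$ does not depend on $\epsilon$.

In the linear case the nets have polynomial size, and $K=O(\log(1/\epsilon))$ by Lemma 5.4. □

*Proof of Theorem 5.2.* (c)⇒(a). Take $\delta$ as in Lemma 5.5. We construct tame languages $L_h$ containing all words of $(\delta/3)$-height at most $h$, starting with $L_0=\Sigma$.

Fix a $(\delta/3)$-tracker for $L_h$. For an idempotent $e$, let $L_{h,e}$ consist of the words of $L_h$ whose output is within $2\delta/3$ of $e$. This language is tame, its values are within $\delta$ of $e$, and it contains every word of $L_h$ with value within $\delta/3$ of $e$. The tracker is finite, so only finitely many such languages occur. Hence

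$$L_{h+1}=L_h\cup L_hL_h\cup\bigcup_eL_{h,e}^+$$

is tame. By Theorem 4.1, some $L_h$ equals $\Sigma^+$. This also proves the size bound.

(a)⇒(b). Given an $\epsilon/2$-tracker, choose $m$ so that the $m$th power of every transformation of its states is idempotent. Then $w^m$ and $w^{mj}$ have the same output.

(b)⇒(c). By compactness, $d$ and the Lipschitz norm define the same topology on $E$. Choose $\gamma$ so that $d(x,y)\le3\gamma$ implies $\operatorname{Lip}(x-y)\le1/2$. By (L) and continuity, there is $m$ with $d(x^m,x^{mj})\le\gamma$ for all $x\in E$ and $j\geq1$. Put $\eta=\gamma/m$.

Let $e$ be idempotent and $d(x,e)<\eta$. Replacing $x$ by $exe$, we may assume $x=exe$. Then $d(x^i,e)\le\gamma$ for $1\le i\le m$, and consequently $d(x^n,e)\le3\gamma$ for all $n\ge1$. For $s\in Xe$, apply the Lipschitz bound to the points $s$ and $sx$:

$$\big|(sx^{n+1}-sx^n)-(sx-s)\big|\le|sx-s|/2 .$$

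Summing over $n=1,\dots,N$ gives $N|sx-s|/2\le\operatorname{diam}X$. So $sx=s$ on $Xe$, which means that $x=e$.

(b)⇒(d). Choose $m$ with $d(x^m,x^{mj})\le1/2$ for all $x$ and $j$. Every eigenvalue satisfies $|\lambda^m-\lambda^{mj}|\le1/2$. If $|\lambda|<1$, this gives $|\lambda|^m\le1/2$. If $|\lambda|=1$, all powers of $\lambda^m$ are within $1/2$ of 1, so $\lambda^m=1$.

(d)⇒(c). The spectral condition passes to $E$. If $d(x,e)<\eta$, the eigenvalues of $exe$ on the range of $e$ are within $\eta$ of 1. For small $\eta$ they equal 1. Since $exe$ has bounded powers, it is the identity on that range. □

*Proof of Theorem 5.1.* If the MDP is finitely approximable, Lemma 3.3 supplies $\epsilon$-filters. They give (F) on the reachable states, and hence on $S$. Add a dead state to each filter for impossible letters. If two words induce the same transformation of the filter's states, their maps differ by at most $2\epsilon$ on the reachable states, and hence everywhere. Condition (L) follows as in (a)⇒(b).

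Conversely, Theorem 5.2 supplies trackers for $f_w$, and so for the current state. By (F), the $p_\sigma$ are constant on finitely many disjoint compact sets covering $S$. A sufficiently accurate tracker therefore determines them exactly, and Lemma 3.3 applies. □

## 6. Finite Models for POMDPs.

### 6.1. Probabilistic Automata.

We now let stochastic matrices act on the simplex, with the operator norm induced by $\ell^1$. An automaton $(P_a)$ is *stable* if

$$\sup_w\|P'_w-P_w\|\to0$$

as $(P'_a)\to(P_a)$ through stochastic matrices with the same supports.

**Theorem 6.1.** *For a probabilistic automaton, the following are equivalent:*

1. *it is leaktight;*
2. *the map $w\mapsto P_w$ has an $\epsilon$-tracker for every $\epsilon>0$;*
3. *it is stable.*

*In this case the trackers can be taken to have size polynomial in $1/\epsilon$, and for rational matrices they can be computed.*

*Proof.* By Theorem 5.2, statement 2 is equivalent to rigidity and implies the size bound.

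For a stochastic matrix $x$, let $\operatorname{cl}(x)$ be the number of its recurrent classes. This depends only on the support, and equals the algebraic and geometric multiplicity of the eigenvalue 1. The condition $\operatorname{cl}(x)\ge k$ is closed. If $e$ is a stochastic idempotent, the fixed vectors of $exe$ lie in the range of $e$. Hence

$$\operatorname{cl}(exe)\ge\operatorname{rank}e\quad\Longrightarrow\quad exe=e. \tag{6.1}$$

*Rigid implies leaktight.* For a leak, $(eP_{w_n}e)(i,j)>0=e(i,j)$, although $P_{w_n}\to e$.

*Leaktight implies rigid.* By (6.1), it suffices to find $\eta$ such that, for $x,e\in E$,

$$e^2=e,\quad\|x-e\|<\eta\quad\Longrightarrow\quad\operatorname{cl}(x)\ge\operatorname{rank}e. \tag{6.2}$$

If there is none, compactness gives words with $P_{w_n}\to e$, where $e$ is idempotent of rank $k$ and $\operatorname{cl}(P_{w_n})<k$. Choose $m$ so that every $P_{w_n}^m$ has idempotent support. For large $n$, this support is transitive and contains the support of $e$. As there is no leak, it also connects no two distinct recurrent classes of $e$.

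Every state leads to one of these $k$ classes, so the sets reachable from them are disjoint. Hence $\operatorname{cl}(P_{w_n}^m)\ge k$. The eigenvalues of $P_{w_n}$ approach $\{0,1\}$, so eventually those that are $m$th roots of unity equal 1. Thus $\operatorname{cl}(P_{w_n})\ge k$, a contradiction.

*Leaktight implies stable.* Take $\eta$ from (6.2) and $\delta\le1/16$ from Lemma 5.3. By compactness, we may shrink $\delta$ so that the following holds for every stochastic idempotent $e$. A stochastic matrix within $2\delta$ of $e$ has $\operatorname{rank}e$ eigenvalues in $|z-1|<1/2$ and the rest in $|z|<1/2$, and its spectral projection for the first disc is within $1/8$ of $e$.

Let $\Delta_h$ be the supremum of $\|P'_w-P_w\|$ over words of $\delta$-height at most $h$ for $P$. We show by induction that $\Delta_h\to0$ as $P'\to P$. Theorem 4.1 then gives stability. The case of two factors is immediate. So consider $v_1\cdots v_n$, where the $v_i$ have height at most $h$ and values within $\delta$ of $e$, and suppose $\Delta_h\le\delta$.

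Any product $z$ of the $P'_{v_i}$ has the same support as the corresponding product of the $P_{v_i}$. By Lemma 5.3 and (6.2), $\operatorname{cl}(z)\ge\operatorname{rank}e$. In particular, the powers of $P'_{v_1}$ converge to its spectral projection $e'$. Each $e'ze'$ is a limit of such products, so (6.1) gives $e'ze'=e'$.

Lemma 5.4 now applies to both families. Keeping $K$ factors at each end bounds the difference between the two products by $2K\Delta_h+2^{3-K}$. Since $K$ is arbitrary, $\Delta_{h+1}\to0$.

*Stable implies leaktight.* Suppose there is a leak. We first find a term $\zeta$ of the form $\tau^\sharp$, terms $\alpha,\beta$ (possibly empty), and a **word** $y$ with idempotent support, such that

$$\langle\zeta\alpha y^\sharp\beta\zeta\rangle=\langle\zeta\rangle\ne\langle\zeta\alpha y\beta\zeta\rangle. \tag{6.3}$$

Suppose there are none. We prove by induction on $\tau$ that, for all such $\zeta,\alpha,\beta$,

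$$\langle\zeta\alpha\tau\beta\zeta\rangle=\langle\zeta\rangle\quad\Longrightarrow\quad\langle\zeta\alpha\tau^\circ\beta\zeta\rangle=\langle\zeta\rangle .$$

Only the case $\tau=\nu^\sharp$ needs an argument. The hypothesis for $\nu$ gives $\langle\nu^\sharp\nu^\circ\nu^\sharp\rangle=\langle\nu^\sharp\rangle$. So a state reached by $\nu^\circ$ from a recurrent class of $\nu$ leads back to that class, and every $\nu$-recurrent state is $\nu^\circ$-recurrent. Also, every recurrent class of $\nu^\circ$ contains a $\nu$-recurrent state. Together these give

$$\langle(\nu^\circ)^\sharp\rangle=\langle\nu^\circ\nu^\sharp\nu^\circ\rangle .$$

Since $\langle\nu^\sharp\rangle=\langle\nu\nu^\sharp\nu\rangle$, two more uses of the hypothesis replace $\nu^\sharp$ by $(\nu^\circ)^\sharp$. The failure of (6.3) then replaces this by $\nu^\circ$, completing the induction. Taking $\tau$ from Theorem 2.3, $\zeta=\tau^\sharp$ and $\alpha,\beta$ empty gives a contradiction. So (6.3) has a solution.

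For any $P'$ with the given supports, let $x_n=P'_{\zeta\alpha y^n\beta\zeta}$. It acts on the stationary laws of the $k$ recurrent classes of $P'_\zeta$ by a stochastic matrix $Z_n$. By (6.3), $Z_n\to I$ and $\ell_n=k-\operatorname{tr}Z_n>0$.

The number $\ell_n$ is a fixed nonnegative combination of entries of $(P'_y)^n$ that end in transient states. By Perron–Frobenius theory, $\ell_n^{1/n}\to\kappa(P')$, where $\kappa$ is the largest Perron root among a nonempty family of positive, transient diagonal blocks of $P'_y$. The family depends only on the supports.

Each of these roots lies in $(0,1)$ and is analytic on the connected set of admissible $P'$. It tends to 0 or 1 as $P'$ tends to a deterministic automaton, so it is not constant on any open set. Hence there are $P'$ arbitrarily close to $P$ with $\kappa(P')\ne\kappa(P)$.

Choose $\lambda$ strictly between these two values, and put $N_n=\lceil\lambda^{-n}\rceil$. For the automaton with smaller $\kappa$, we have $N_n\ell_n\to0$, so $Z_n^{N_n}\to I$. For the other, $N_n\ell_n\to\infty$ and $\det Z_n=1-\ell_n+O(\ell_n^2)$, so every limit point of $Z_n^{N_n}$ is singular. Thus $x_n^{N_n}$ converges to the matrix of $\zeta$ in one automaton, while in the other its limit points are at distance at least one from the matrix of $\zeta$.

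For every term, the pair $(P_\tau,P'_\tau)$ is a limit of pairs $(P_w,P'_w)$. Therefore $\sup_w\|P'_w-P_w\|\ge1/2$.

*Computability.* Search through all derivations of $\Sigma^+$ from the letters by unions, concatenations, regular sublanguages and iterations. Require each iterated language $L$ to come with a rational stochastic idempotent $e$ satisfying the hypotheses of Lemma 5.4.

These hypotheses can be certified. For closeness, check that a $1/16$-tracker has all its outputs on $L$ within $3/16$ of $e$. The identity $eP_we=e$ on the regular language $L^+$ is decided by computing the affine span of its values. From a certified derivation, the construction of Lemma 5.5 produces trackers, with rounding to rational stochastic matrices.

The search terminates. In the derivation used for Theorem 5.2, take $\eta\le1/4$ and replace each $e$ by $\lim_nP_v^n$, for some $v\in L_{h,e}$. This limit exists by Lemma 5.4 and is an idempotent of $E$ within $\eta/4$ of $e$. It is rational, being the projection onto the kernel of $I-P_v$ along its range. All values of $L_{h,e}^+$ are within $\eta/2$ of it, so both checks succeed. □

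### 6.2. Arbitrary Observations.

Given a finite POMDP, let $\mathcal B$ be the set of beliefs reachable from the point masses $\delta_1,\dots,\delta_d$. Its *episodic belief MDP* has state space $\overline{\mathcal B}$, with pause actions and a restart to each $\delta_k$ added.

**Theorem 6.2.** *The episodic belief MDP of a finite POMDP is finitely approximable if and only if*

1. *the observation probabilities $b\pi(\sigma)$, for $b\in\mathcal B$, take finitely many values, and*
2. *the conditioned automaton defined below is leaktight.*

*For rational data this is decidable. When it holds, $\epsilon$-models of size polynomial in $1/\epsilon$ can be computed.*

Assume condition 1. Call two beliefs equivalent if they give the same value to $b\pi(w)$ for every $w$. Finitely many vectors $\pi(w)$ span all the others, and $b\pi(w)$ is a product of $|w|$ one-step probabilities. So $\mathcal B$ has finitely many classes. Belief updates respect the equivalence. The classes, together with a dead state, therefore form a finite automaton, which we call the *predictor*.

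Call two hidden states *companions* if both lie in the support of some $b\in\mathcal B$.

**Lemma 6.3.** *Under condition 1, for companions $j,j'$, the ratio $\pi_j(w)/\pi_{j'}(w)$ takes finitely many values over the words for which both terms are positive.*

*Proof.* Fix $b\in\mathcal B$. It suffices to treat $\pi_j(w)/(b\pi(w))$, for $j$ in the support of $b$ and $b\pi(w)>0$.

Run the predictor simultaneously from $b$ and from these $\delta_j$. A sufficiently long word can be written $w=uvz$, with $v$ nonempty and the same joint state after $u$ and after $uv$. Then there are positive numbers $\lambda,\lambda_j$ such that, for all $n\ge0$,

$$\pi_j(uv^nz)=\pi_j(uz)\lambda_j^n,\qquad \sum_jb_j\pi_j(uz)\lambda_j^n=b\pi(uz)\,\lambda^n .$$

The coefficients are nonnegative, so $\lambda_j=\lambda$ whenever $\pi_j(uz)>0$. Deleting $v$ therefore preserves the ratios, and every ratio is attained by a word of bounded length. □

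The *profile* of a word $z$ records the support of $\pi(z)$ and the ratios of its positive entries at companions. By Lemma 6.3, the set $Y$ of profiles is finite. All $\sigma$-successors of two companions are companions of one another. Hence the profile of $\sigma z$ depends only on $\sigma$ and the profile $y$ of $z$, and we write it as $\sigma y$.

The *conditioned automaton* has states $Y\times\{1,\dots,d\}$ and a sink, and letters $(\sigma,y)$. Choose $z$ with profile $y$. If $\pi_k(\sigma z)>0$, the letter $(\sigma,y)$ sends $(\sigma y,k)$ to $(y,j)$ with probability

$$M_\sigma(k,j)\,\pi_j(z)/\pi_k(\sigma z).$$

This does not depend on the choice of $z$. The letter sends all other states to the sink.

*Proof of Theorem 6.2.* Condition 1 is necessary by Lemma 3.3, so assume it. The predictor supplies the exact observation probabilities, and pauses and restarts need no further memory. By Lemma 3.3 and Theorem 6.1, it remains to show that beliefs can be tracked to every accuracy if and only if the matrices of the conditioned automaton can.

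Call $(\sigma_1,y_1)\cdots(\sigma_n,y_n)$ *consistent* if $y_{i-1}=\sigma_iy_i$ for $i\ge2$. This is a regular condition, and an inconsistent word sends every state to the sink. For a consistent word, put $w=\sigma_1\cdots\sigma_n$ and fix $z$ with profile $y_n$. The only rows not sent to the sink are $(\sigma_1y_1,k)$ with $\pi_k(wz)>0$. By telescoping, their entries are

$$\frac{M_w(k,j)\,\pi_j(z)}{\pi_k(wz)}=\frac{b_j\,\pi_j(z)}{b\pi(z)}, \tag{6.4}$$

where $b$ is the belief reached from $\delta_k$ by $w$. The last denominator is supplied by the predictor and takes finitely many positive values. So trackers for beliefs give trackers for the conditioned automaton.

Conversely, when $z$ is empty, (6.4) equals $b_j$. A fixed nondeterministic automaton reading $w$ can guess the profiles, accepting when the last is that of the empty word. Removing the guesses as in Lemma 5.5 gives trackers for beliefs, of polynomial size. Rewards are linear in the belief, so the proof of Lemma 3.3 turns these into models of polynomial size.

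Finally, condition 1 holds exactly when each series $w\mapsto\pi_k(w)$ is computed by a deterministic weighted automaton. The predictor is such an automaton, and conversely the state of any such automaton determines $\pi_k(w\sigma)/\pi_k(w)$. Bell and Smertnig [1] proved that it is decidable whether a weighted automaton over $\mathbb Q$ is equivalent to a deterministic one. If condition 1 holds, the predictor, the companions and the profiles are found by finite exploration, and Theorem 2.3 decides condition 2. □

**Corollary 6.4.** *Suppose that a rational POMDP satisfies the conditions of Theorem 6.2. Then, with or without the added actions, $\lim_{c\to1}\rho_c$ exists on $\overline{\mathcal B}$ and bounds differences of optimal average reward. The optimal average reward from each hidden state can be computed to any precision.*

*Proof.* Compute an $\epsilon$-model, delete the added actions if desired, solve the model by linear programming, and apply Proposition 2.2. □

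## 7. Conclusions.

The limit proposed in [7] need not exist, but it does exist, and controls average reward, on every finitely approximable MDP. We have characterized these MDPs among smooth episodic systems and among episodic belief MDPs. For the latter, the existence of finite models of every accuracy is decidable, even though average reward cannot be approximated in general.

### 7.1. Related Work.

The metrics, their value bounds and the conjecture are due to Ferns, Panangaden and Precup [7]. For finite systems, Chatterjee et al. [4] showed that undiscounted metrics bound differences of long-run average value. Brugère, Wan and Wang [2] identified the vanishing-discount limit for finite stationary chains. Fatmi et al. [6] studied continuity of the undiscounted distance on finite chains.

Finite approximations for average cost are known under ergodicity and regularity assumptions [15, 17]. Finite approximately bisimilar models are known for incrementally stable switched systems [9]. These results give sufficient conditions, whereas Theorem 5.1 gives a necessary and sufficient one in its setting.

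Rabin [14] raised the stability problem for probabilistic automata and proved stability for positive matrices. Paz [13] studied stability and approximation by deterministic automata, and gave an automaton with no such approximation. Chadha, Sistla and Viswanathan [3] proved approximability by regular languages for several classes, including hierarchical and polynomially ambiguous automata. Chatterjee et al. [5] approximated the long-run values of ergodic blind games. Fijalkow et al. [8] introduced leaktight automata in order to decide the value 1 problem, also using Simon's theorem. To our knowledge, leaktightness had not been shown to characterize either approximability or stability.

Theorem 4.1 extends Simon's theorem [16] to compact monoids. Theorem 5.2 can be read as an approximate counterpart of the theorem of McNaughton and Zalcstein [11] that finitely generated torsion semigroups of matrices are finite. The averaging argument in its proof is the familiar one for excluding small subgroups. Lemma 6.3 uses the twins argument from weighted automata [12], and the conditioned automaton is a Doob transform. The oscillation in Theorem 3.1 comes from Ziliotto's game [18]; what we add is its embedding in a bisimulation metric.

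### 7.2. Future Work.

Our necessary conditions use pauses and restarts. Without them, a mixing MDP can have finite models even though (F) fails, and we have not characterized that case. We also do not treat continuously distributed outcomes, or the converse in Theorem 5.1 without smoothness. Finally, the exponent in our size bound depends on the system and comes from a compactness argument. An explicit bound in terms of the number of hidden states would be useful.
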